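# Colorful Shattering: A Dimension for Testing Without Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution-free testing from random examples. The task is to decide whether a hypothesis class fits an unknown distribution, or to estimate how well it fits, without having to find a good hypothesis. This testing counterpart of PAC learning goes back to Goldreich, Goldwasser and Ron. It has lacked a counterpart of the VC dimension: a combinatorial parameter that controls the sample complexity of every class from both sides.

We supply one. Call a family of sets of examples *shattered* if each set is far from being fit by the class, although any choice of one example per set is fit exactly. A class is testable if and only if the resulting *colorful dimension* is finite at every scale, and it is testable with polynomially many samples if and only if this dimension is polynomial. Whenever a class is testable, its minimum training error estimates its optimal risk with about the square of the number of samples. A real-valued version of the dimension characterizes estimation for every bounded loss. Finally, we give a multiclass class that is testable with $O(1/\epsilon)$ samples under all distributions and is not learnable.

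## 1 Introduction

Before fitting a model class to a data source, one would like to know whether the class contains any good model. This asks for a single number, the optimal risk of the class. Learning asks for a hypothesis that nearly attains that number, and it can be much more expensive.

The VC dimension tells us which binary classes can be learned and at what cost. This paper addresses the corresponding question for the optimal risk: *which combinatorial property of a class determines whether its fit to an unknown distribution can be tested, or estimated, from few samples?* We consider only random examples and only sample complexity.

### Distribution-Free Testing and Risk Estimation

Goldreich, Goldwasser and Ron [GGR98] introduced testing from labeled examples drawn from an arbitrary distribution. They observed that a proper learner yields a tester, and that testing can be far easier than learning. For instance, the class of all Boolean functions has the largest possible VC dimension, yet there is nothing to test. Estimating the distance to the class, or *tolerant testing*, was formalized by Parnas, Ron and Rubinfeld [PRR06]. Related tasks are studied as estimating learnability [KV18] and as model falsification [MLB25].

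The closest work on our question is by Blais, Ferreira Pinto Jr. and Harms [BFH21]. They combine the VC dimension with a "lower VC" dimension to obtain nearly optimal lower bounds for many natural classes. These bounds come with no converse for general classes. Goldreich and Ron [GR16] show that one-sided error can be obtained at roughly quadratic cost.

More is known when the marginal is fixed. Blais and Yoshida [BY19] characterize constant-sample testability under the uniform distribution, and Balcan et al. [BBBY12] define a testing dimension through indistinguishable priors. Rademacher complexity characterizes the different tasks of testable learning [GKK23] and of identity testing against bounded distinguishers [BDF26], each up to a square. To our knowledge, no combinatorial characterization of distribution-free testing or estimation was known, even qualitatively.

### Relatively Smart Learning

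Our starting point is an argument of Dughmi and Pour [DP26], who compare a learner with the error bounds that can be *certified* from unlabeled data. A certifier has to be sound on all distributions, including the empirical distribution of a large sample. By the birthday paradox, $m$ examples cannot distinguish a distribution from its empirical version on many more than $m^2$ points. A certified guarantee therefore transfers to finite datasets. In their setting, this makes certification and learning equivalent up to a square.

Versions of this birthday argument also appear in [SSSS10, GR16, GKK23, MLB25]. In particular, Shalev-Shwartz et al. [SSSS10] use it to show that the minimum training loss converges to the optimal risk in every properly learnable problem.

### From Certifiers to Colorful Shattering

A tester that rejects is certifying that the class does not fit, so the same reasoning applies to it. The reasoning still works when the large sample is *stratified*, with one point drawn from each of $d$ different distributions.

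This identifies an obstruction. Suppose that each of $d$ sets of examples is far from the class, while every choice of one example per set is consistent with some hypothesis. With far fewer than $\sqrt d$ samples, the mixture of the sets looks like a realizable distribution. Our main contribution is to show that there is no other obstruction.

### Our Results

Let $\mathrm{col}(\gamma)$ be the largest number of $\gamma$-far sets in such a configuration, and let $m_{\rm test}(\epsilon)$ be the sample complexity of testing. Theorem 3.1 states that
$$
\sqrt{\tfrac23\,\mathrm{col}(\epsilon)}\ \le\ m_{\rm test}(\epsilon)\ \le\ O\!\left(\frac{kd\log(2d)}{\epsilon}\right),
$$
where $k=\mathrm{col}(\epsilon/2)+1$ and $d=\mathrm{col}(1/k)+1$. It holds for every zero-one loss, with or without label noise.

Theorem 3.2 shows that if $m\ge1/\epsilon$ samples suffice for testing, then the minimum training error on $O(m^2/\epsilon^2)$ samples estimates the optimal risk to within $2\epsilon$. Theorem 4.2 characterizes estimation for arbitrary bounded losses, using a soft version of the dimension at scales $\Theta(\epsilon)$. Corollary 4.3 collects the resulting equivalences. The relations are polynomial, and we do not determine all of the optimal exponents.

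We then compare testing with learning. For monotone functions on a poset, we identify the parameter that replaces the width (Corollary 5.1). In multiclass classification, testing and even estimating the optimal risk under *all* distributions do not imply learnability (Theorem 5.2). The implication of [SSSS10] therefore has no converse.

### Connection to Helly-Type Theorems

Identify each example with the set of hypotheses that fit it. For convex sets in $\mathbb R^n$, Lovász's colorful Helly theorem (see [Bár82]) rules out our configuration for $n+1$ finite sets of examples. This explains our terminology.

Holmsen [Hol20] proved that an abstract colorful Helly property implies a fractional Helly property, extending a theorem on graphs without induced four-cycles [GHS02]. Fractional Helly theorems were used to design testers in [CPRS14]. The upper bound in Theorem 3.1 descends from these results. Its hypothesis is scale-sensitive, which makes it necessary as well as sufficient, and its dependence on the parameters is polynomial.

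### Roadmap

Section 2 defines the tasks and the dimension. Section 3 treats zero-one losses, Section 4 treats bounded losses, and Section 5 compares testing with learning. Appendix A states the three external theorems that we use. Two technical lemmas are proved in Appendices B and C.

### Basic Notation

For a tuple $T$, we write $\mathcal D_T$ for the uniform distribution on its entries, counted with multiplicity. A *transversal* of sets or tuples $U_1,\dots,U_d$ is a tuple $(z_1,\dots,z_d)$ with $z_i\in U_i$. A *coupling* of $P_1,\dots,P_d$ is a joint distribution with these marginals. Total variation distance is $d_{\rm TV}$, relative entropy is $\mathrm{KL}$, and logarithms are natural. All sets and functions are Borel.

## 2 Testing, Estimation, and the Colorful Dimension

A *problem* consists of a Polish space $\mathcal Z$ of examples, a nonempty class $\mathcal H$, a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$, and a family of *admissible* subsets of $\mathcal Z$. A distribution is admissible if it gives mass one to some admissible set.

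In classification, $\mathcal Z=\mathcal X\times\mathcal Y$ and $\ell(h,(x,y))=\mathbb 1[h(x)\ne y]$. There are two main choices of admissible sets.

- In the *agnostic model*, $\mathcal Z$ itself is admissible, so all distributions are allowed.
- In the *noiseless model* of [GGR98], the admissible sets are the graphs of functions $\mathcal X\to\mathcal Y$.

Define
$$
\mathrm{opt}(\mathcal D)=\inf_{h\in\mathcal H}\mathbb E_{z\sim\mathcal D}\,\ell(h,z),\qquad
\mathrm{opt}(T)=\mathrm{opt}(\mathcal D_T),\qquad
\mathrm{opt}_m(\mathcal D)=\mathbb E_{S\sim\mathcal D^m}\,\mathrm{opt}(S).
$$
We assume that $T\mapsto\mathrm{opt}(T)$ is Borel on each $\mathcal Z^m$. This is automatic when $\mathcal Z$ or $\mathcal H$ is countable.

The function $\mathrm{opt}$ is concave and $1$-Lipschitz in total variation, and $\mathrm{opt}_m\le\mathrm{opt}$. If $T$ has $m$ independent entries, the bounded-differences variance inequality [BLM13] gives
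$$
\mathrm{Var}(\mathrm{opt}(T))\le \frac1{4m}. \tag{1}
$$
For a zero-one loss, a tuple is *realizable* if some hypothesis has zero loss on all its entries.

**Definition 2.1 (Testing).** For a zero-one loss, an *$\epsilon$-tester* receives i.i.d. samples from an unknown admissible $\mathcal D$. With probability at least $2/3$, it accepts if $\mathrm{opt}(\mathcal D)=0$ and rejects if $\mathrm{opt}(\mathcal D)\ge\epsilon$. The least sufficient number of samples is $m_{\rm test}(\epsilon)$.

Our results are unchanged if acceptance is required only when the infimum is attained. The *consistency tester* accepts exactly when its sample is realizable.

**Definition 2.2 (Estimation).** An *$\epsilon$-estimator* outputs a number within $\epsilon$ of $\mathrm{opt}(\mathcal D)$ with probability at least $2/3$, for every admissible $\mathcal D$. The least sufficient number of samples is $m_{\rm est}(\epsilon)$.

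**Definition 2.3 (Colorful dimension).** Fix a zero-one loss. A set $U\subseteq\mathcal Z$ is *$\gamma$-far* if some distribution $P$ on $U$ has $\mathrm{opt}(P)\ge\gamma$. Subsets $U_1,\dots,U_d$ of a common admissible set are *$\gamma$-shattered* if

1. each $U_i$ is $\gamma$-far, and
2. every transversal of $U_1,\dots,U_d$ is realizable.

The sets may overlap or coincide. The *colorful dimension* $\mathrm{col}(\gamma)$ is the supremum of such $d$, or $0$ if there is none.

In the agnostic model, taking $U_i=\{(x_i,0),(x_i,1)\}$ and $\gamma=1/2$ recovers VC shattering. Two arbitrary distinct labels per point give Natarajan shattering. These sets are unavailable in the noiseless model, where farness must come from the class itself. There the class of all functions has dimension zero.

For a more instructive example, consider monotone Boolean functions on a poset. A violated pair $\{(a,1),(b,0)\}$ with $a<b$ is $1/2$-far. Several violated pairs are shattered exactly when $a_i\not\le b_j$ for all $i\ne j$. A tester then has to sample both ends of the same pair to see a violation.

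We use the birthday argument in the following stratified form.

**Lemma 2.4.** *Let $P$ be the average of $P_1,\dots,P_d$. Draw $T\sim P_1\times\dots\times P_d$ and then $S\sim\mathcal D_T^m$. The law of $S$ is within total variation distance $m^2/(2d)$ of $P^m$.*

*Proof.* Draw $i_1,\dots,i_m$ independently and uniformly from $[d]$. Reading these entries of $T$ produces $S$, while taking fresh draws from $P_{i_1},\dots,P_{i_m}$ produces $P^m$. The two laws agree when the indices are distinct. This fails with probability at most $\binom m2/d$. ∎

## 3 Zero-One Losses: A Characterization of Testing

Throughout this section the loss takes values in $\{0,1\}$ and $\epsilon\in(0,1)$. Our first theorem bounds the cost of testing from both sides.

**Theorem 3.1.** *Every problem satisfies $m_{\rm test}(\epsilon)\ge\sqrt{2\,\mathrm{col}(\epsilon)/3}$. Conversely, if $k=\mathrm{col}(\epsilon/2)+1$ and $d=\mathrm{col}(1/k)+1$ are finite, then the consistency tester is an $\epsilon$-tester with $O(kd\log(2d)/\epsilon)$ samples.*

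The upper bound, proved in Section 3.1, uses the dimension twice. The first use, with all sets equal, shows that an $\Omega(\epsilon)$ fraction of a far distribution can be packed into unrealizable $k$-tuples. This is not enough for a tester, since a sample may never contain two entries of the same tuple. The second use takes these tuples as the sets, and shows that any $d$ of them have an unrealizable transversal. The new violations are spread widely enough for independent samples to find one.

Our second theorem passes from testing to estimation.

**Theorem 3.2.** *Let $m\ge\max\{m_{\rm test}(\epsilon),1/\epsilon\}$ and $M\ge10^6m^2/\epsilon^2$ be integers. Every admissible $\mathcal D$ satisfies*
$$
\mathrm{opt}(\mathcal D)-\mathrm{opt}_M(\mathcal D)\le 1.2\,\epsilon .
$$
*Consequently, the minimum training error on $M$ samples is a $2\epsilon$-estimator.*

To see why, suppose that a hypothesis fits a large part of the sample. The tester must accept the empirical distribution on that part. This part was selected after seeing the data, but the selection takes only one bit per example. After conditioning on a short prefix, the next few examples and their bits are therefore almost independent. The tester then accepts a true distribution obtained by discarding a corresponding part of $\mathcal D$. Section 3.2 carries this out.

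The conditioning step is the correlation-rounding technique (see [RT12]). Blanc and Valiant [BV25] used it in a similar way to compare adaptive and oblivious contamination.

The square in Theorem 3.2 is necessary for the training error. Monotonicity on $w$ disjoint two-element chains is testable with $O(\sqrt w/\epsilon)$ samples [BFH21]. If every pair is violated and $\mathcal D$ is uniform, then $\mathrm{opt}(\mathcal D)=1/2$. However, $\mathrm{opt}_M(\mathcal D)\le M/(2w)$, because the partner of a sampled point appears with probability at most $M/(2w)$. The same example shows that the square root in Theorem 3.1 cannot be improved.

### 3.1 Formal Proof of Theorem 3.1

For the lower bound, let $U_1,\dots,U_n$ be $\epsilon$-shattered, and let $P_i$ witness that $U_i$ is far. By concavity, the average $P$ of the $P_i$ has $\mathrm{opt}(P)\ge\epsilon$. An $m$-sample tester therefore accepts $P$ with probability at most $1/3$. For every transversal $T$, it accepts $\mathcal D_T$ with probability at least $2/3$. Lemma 2.4 gives $m^2/(2n)\ge1/3$, as claimed.

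We prove the upper bound in a slightly stronger form, which we will use again in Section 5.

**Lemma 3.3.** *Let $k,d\ge1$, and suppose that the following hold inside every admissible set.*

- *(a) Every $(\epsilon/2)$-far set contains the entries of an unrealizable $k$-tuple.*
- *(b) Any $d$ unrealizable $k$-tuples have an unrealizable transversal.*

*Then the consistency tester is an $\epsilon$-tester with $O(kd\log(2d)/\epsilon)$ samples.*

The parameters in Theorem 3.1 satisfy both conditions. If a set violated (a), then $k$ copies of it would be $(\epsilon/2)$-shattered. The entries of an unrealizable $k$-tuple form a $(1/k)$-far set, so a violation of (b) would give $d$ sets that are $(1/k)$-shattered.

To prove Lemma 3.3, fix an admissible set $F$ and a distribution $\mathcal D$ on $F$. If $\mathrm{opt}(\mathcal D)=0$, then $\mathrm{opt}_m(\mathcal D)=0$ for all $m$, and the tester accepts almost surely. Assume from now on that $\mathrm{opt}(\mathcal D)\ge\epsilon$.

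**Lemma 3.4.** *Under (a), there is a distribution $\nu$ on unrealizable $k$-tuples in $F$ such that a uniformly random entry of a draw from $\nu$ has law $Q\le(3/\epsilon)\mathcal D$.*

*Proof.* Let $N\subseteq\mathcal Z^k$ be the set of unrealizable tuples. Consider any bounded functions $r_1,\dots,r_k$ with $\sum_i r_i(z_i)\ge\mathbb 1_N(z_1,\dots,z_k)$ everywhere, and put $\rho=\sum_i r_i$. The set $N$ is invariant under permutations, so averaging over cyclic shifts gives
$$
\frac1k\sum_{j=1}^k\rho(z_j)\ \ge\ \mathbb 1_N(z_1,\dots,z_k).
$$
Constant tuples show that $\rho\ge0$.

Let $B=\{\rho\ge1\}$. Every $k$-tuple in $F\setminus B$ is realizable, so (a) implies that $F\setminus B$ is not $(\epsilon/2)$-far. Hence $\mathrm{opt}(\mathcal D)\le\mathcal D[B]+\epsilon/2$, and
$$
\sum_i\mathbb E_{\mathcal D}\,r_i=\mathbb E_{\mathcal D}\,\rho\ \ge\ \mathcal D[B]\ \ge\ \epsilon/2 .
$$
By duality (Fact A.1), some coupling $\pi$ of $k$ copies of $\mathcal D$ has $\pi[N]\ge\epsilon/3$. Let $\nu$ be $\pi$ conditioned on $N$. Each marginal of $\nu$ is at most $(3/\epsilon)\mathcal D$. ∎

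**Lemma 3.5.** *There is a universal constant $C$ such that, under (b), the following holds. If $R_1,\dots,R_n$ are unrealizable $k$-tuples in $F$ and $n\ge Ckd\log(2d)$, then a uniformly random transversal of them is unrealizable with probability at least $9/10$.*

*Proof.* View the tuples as the rows of an array with cells $[n]\times[k]$. For each $d$-subset $I\subseteq[n]$, condition (b) gives a set $A_I$ of cells, one in each row of $I$, whose entries are unrealizable.

If $I$ is uniform, then $\Pr[B\subseteq A_I]\le(d/n)^{|B|}$ for every set $B$ of cells. Select each cell independently with probability $1/k$. By the spread lemma (Fact A.2), the selection contains some $A_I$ with probability at least $9/10$.

We now change the selection rule one row at a time, so that the row contributes exactly one uniform cell. This comparison follows McDiarmid [McD80]. Fix the selections in all other rows, and suppose that they do not already contain some $A_I$. Each $A_I$ has at most one cell in the current row. Success therefore means hitting a certain set of $s$ cells in that row. Its probability changes from $1-(1-1/k)^s$ to $s/k$, which is no smaller.

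After all $n$ changes, the selection is a uniform transversal. It is unrealizable whenever it contains some $A_I$. ∎

To finish the proof of Lemma 3.3, let $n=\lceil Ckd\log(2d)\rceil$. Draw $n$ independent tuples from $\nu$ and take a uniform transversal. Its law is $Q^n$, so Lemma 3.5 shows that $n$ draws from $Q$ are unrealizable with probability at least $9/10$.

Since $Q\le(3/\epsilon)\mathcal D$, we can write $\mathcal D=\frac\epsilon3Q+(1-\frac\epsilon3)Q'$ for some distribution $Q'$. Among $\lceil30n/\epsilon\rceil$ draws from this mixture, the expected number taken from $Q$ is at least $10n$. By Chebyshev's inequality, at least $n$ are taken from $Q$ with probability at least $7/8$. The tester thus rejects with probability at least $\frac78\cdot\frac9{10}>\frac23$. ∎

### 3.2 Formal Proof of Theorem 3.2

Let $\mathcal D$ be a distribution on an admissible set $F$, and draw $S=(z_1,\dots,z_M)\sim\mathcal D^M$. Choose $G$ uniformly among the largest subsets of $[M]$ that index a realizable tuple. Put $b_i=\mathbb 1[i\notin G]$ and $Y_i=(z_i,b_i)$.

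The sequence $(Y_i)$ is exchangeable, and $\frac1M\sum_i b_i=\mathrm{opt}(S)$. The next lemma is proved in Appendix B.

**Lemma 3.6.** *There is an index $j\le M/2$ such that, with positive probability, the prefix $Y_1,\dots,Y_j$ has all the following properties. Here $P$ is the conditional law of $Y_{j+1}$ given the prefix, and $\beta=P[b=1]$.*

- *(i) The conditional law of $(Y_{j+1},\dots,Y_{j+m})$ is within $1/10$ of $P^m$ in total variation.*
- *(ii) The $z$-marginal of $P$ is within $\epsilon/10$ of $\mathcal D$ in total variation.*
- *(iii) $\beta\le\mathrm{opt}_M(\mathcal D)+\epsilon/10$.*
- *(iv) Either $\beta\ge1-\epsilon$, or $b_i=0$ for some $i\le j$.*

Condition on such a prefix, avoiding the null set on which the almost sure properties of the construction fail. If $\beta\ge1-\epsilon$, then (iii) gives $\mathrm{opt}(\mathcal D)\le1\le\mathrm{opt}_M(\mathcal D)+1.1\epsilon$, and we are done.

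Otherwise, (iv) provides an example $z_*$ in the prefix whose bit is zero. Define $\phi(z,0)=z$ and $\phi(z,1)=z_*$. The tuple $S'=(\phi(Y_i))_{i>j}$ lies in $F$ and is realizable, because all its entries are indexed by $G$. An $m$-sample $\epsilon$-tester therefore accepts $\mathcal D_{S'}$ with probability at least $2/3$.

Drawing its input from $S'$ without replacement changes this probability by at most $m^2/(2(M-j))\le1/10$. By exchangeability, the input then has the conditional law of $(\phi(Y_{j+1}),\dots,\phi(Y_{j+m}))$.

Let $Q$ be the image of $P$ under $\phi$. By (i), the tester accepts $Q$ with probability at least $2/3-1/5>1/3$. Since $Q$ is a distribution on $F$, it follows that $\mathrm{opt}(Q)<\epsilon$.

The distribution $Q$ is within $\beta$ of the $z$-marginal of $P$. Properties (ii) and (iii) now give
$$
\mathrm{opt}(\mathcal D)\ \le\ \mathrm{opt}(Q)+\beta+\frac{\epsilon}{10}\ \le\ \mathrm{opt}_M(\mathcal D)+1.2\,\epsilon .
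$$
The claim about estimation follows from $\mathrm{opt}_M\le\mathrm{opt}$, inequality (1), and Chebyshev's inequality. ∎

## 4 Bounded Losses: A Characterization of Estimation

For a real-valued loss, zero is no longer a special value. As with fat shattering, we measure the loss against thresholds that are part of the witness.

**Definition 4.1 (Soft colorful dimension).** Subsets $U_1,\dots,U_d$ of a common admissible set are *softly $\gamma$-shattered* if there are distributions $P_i$ on $U_i$ and bounded functions $r_i:U_i\to\mathbb R$ such that

1. $\mathrm{opt}(P_i)\ge\mathbb E_{P_i}\,r_i+\gamma$ for each $i$, and
2. $\mathrm{opt}(z_1,\dots,z_d)\le\frac1d\sum_i r_i(z_i)$ for every transversal.

The *soft colorful dimension* $\mathrm{scol}(\gamma)$ is the supremum of such $d$, or $0$ if there is none.

For a zero-one loss, taking $r_i=0$ recovers Definition 2.3. Hence $\mathrm{col}(\gamma)\le\mathrm{scol}(\gamma)$.

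**Theorem 4.2.** *Let the loss take values in $[0,1]$, and suppose that $d=\mathrm{scol}(\gamma)+1$ is finite. For every admissible $\mathcal D$ and every $M$,*
$$
0\le\mathrm{opt}(\mathcal D)-\mathrm{opt}_M(\mathcal D)\le2\gamma+\sqrt{d^3/M}.
$$
*In particular, $m_{\rm est}(4\gamma)\le\lceil d^3/\gamma^2\rceil$. Conversely, every problem satisfies*
$$
\mathrm{scol}(3\epsilon)\le2\max\{m_{\rm est}(\epsilon)^2,\ \epsilon^{-2}\}.
$$

The proof in Section 4.1 again uses the dimension twice. By duality, the absence of shattering means that any $d$ distributions have a coupling whose training loss nearly matches their average optimal risk. We first couple $d$ copies of $\mathcal D$ and draw many independent rows from this coupling. We then couple $d$ randomly chosen rows and hide the resulting tuple inside a random transversal of all the rows. A birthday calculation shows that the hidden tuple is almost undetectable. The empirical minimizer therefore has about the same loss on it as on the rest of the transversal.

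Together, our theorems give the following characterization.

**Corollary 4.3.** *For a zero-one loss, if one of the functions $\mathrm{col}$, $m_{\rm test}$, $m_{\rm est}$, $\mathrm{scol}$ is finite at every positive scale, then all four are. For a sequence of problems indexed by $n$, if one of them is at most $\mathrm{poly}(n,1/\epsilon)$ at every scale $\epsilon$, then all four are.*

*Proof.* Theorems 3.1, 3.2 and 4.2 bound the second, third and fourth functions in terms of their predecessors. The inequality $\mathrm{col}\le\mathrm{scol}$ closes the cycle. ∎

The soft dimension also controls testing using only scales proportional to $\epsilon$. Since $m_{\rm test}(\epsilon)\le m_{\rm est}(\epsilon/3)$, Theorems 3.2 and 4.2 give
$$
m_{\rm test}(\epsilon)=O\!\left(\frac{(\mathrm{scol}(\epsilon/12)+1)^3}{\epsilon^2}\right),
\qquad
\mathrm{scol}(6\epsilon)=O\!\left(\frac{(m_{\rm test}(\epsilon)+1/\epsilon)^4}{\epsilon^4}\right).
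$$

**Open Question 4.4.** Can $d^3$ in Theorem 4.2 be replaced by a nearly linear function of $d$?

### 4.1 Formal Proof of Theorem 4.2

We start with the converse. Suppose that $n\ge2/\epsilon^2$ sets are softly $3\epsilon$-shattered. Let $P$ be the average of the witnesses $P_i$, and draw $T\sim P_1\times\dots\times P_n$. Definition 4.1 and concavity give
$$
\mathbb E\,\mathrm{opt}(T)\le\frac1n\sum_i\mathrm{opt}(P_i)-3\epsilon\le\mathrm{opt}(P)-3\epsilon .
$$
By (1) and Chebyshev's inequality, $\mathrm{opt}(T)<\mathrm{opt}(P)-2\epsilon$ with probability at least $7/8$.

Consider the event that an $m$-sample $\epsilon$-estimator outputs less than $\mathrm{opt}(P)-\epsilon$. On samples from the random distribution $\mathcal D_T$, it has probability at least $\frac78\cdot\frac23=\frac7{12}$. On samples from $P$, it has probability at most $1/3$. Lemma 2.4 gives $m^2/(2n)\ge1/4$, so $n\le2m^2$.

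For the upper bound, we first restate the definition in terms of couplings.

**Lemma 4.5.** *Let $d>\mathrm{scol}(\gamma)$, and let $P_1,\dots,P_d$ be distributions on an admissible set $F$. Then*
$$
\sup_\pi\ \mathbb E_{T\sim\pi}\,\mathrm{opt}(T)\ \ge\ \frac1d\sum_i\mathrm{opt}(P_i)-\gamma,
$$
*where $\pi$ ranges over their couplings.*

*Proof.* Suppose not. Fact A.1 gives bounded functions $r_i$ with $\mathrm{opt}(z_1,\dots,z_d)\le\frac1d\sum_i r_i(z_i)$ everywhere, such that the numbers
$$
s_i=\mathrm{opt}(P_i)-\gamma-\mathbb E_{P_i}\,r_i
$$
have positive sum. The thresholds $r_i+s_i$ then show that $d$ copies of $F$ are softly $\gamma$-shattered. This is a contradiction. ∎

The next lemma is a standard second-moment calculation, included in Appendix C.

**Lemma 4.6.** *Let $J$ be a uniform $s$-subset of $[n]$. Let $t\in[k]^n$ be a random word whose coordinates outside $J$ are independent and uniform given $(J,t_J)$. If $ks^2\le n$, then the law of $t$ is within $\sqrt{ks^2/n}$ of uniform in total variation.*

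We combine the two lemmas on a fixed array.

**Lemma 4.7.** *Let $d>\mathrm{scol}(\gamma)$ and $M\ge d^3$. Let $R_i=(z_{i,1},\dots,z_{i,d})$, for $i\in[M]$, be tuples in a common admissible set. For $t\in[d]^M$, write $T_t=(z_{i,t_i})_{i\in[M]}$. If $t$ is uniform, then*
$$
\mathbb E\,\mathrm{opt}(T_t)\ \ge\ \frac1M\sum_i\mathrm{opt}(R_i)-\gamma-\sqrt{d^3/M}.
$$

*Proof.* The case $d=1$ follows from concavity, so let $d\ge2$. Fix $\eta>0$. For each word $t$, choose a hypothesis $h_t$ whose average loss on $T_t$ is at most $\mathrm{opt}(T_t)+\eta$. Put $f(i,t)=\ell(h_t,z_{i,t_i})\in[0,1]$. For a uniform pair $(i,t)$,
$$
\mathbb E_{\rm unif}\,f\ \le\ \mathbb E\,\mathrm{opt}(T_t)+\eta. \tag{2}
$$

For each $d$-subset $I\subseteq[M]$, apply Lemma 4.5 to the distributions $\mathcal D_{R_i}$ with $i\in I$. Lift the resulting coupling from entries to positions, choosing uniformly among repeated entries. This gives a distribution $\mu_I$ on $[d]^I$ with uniform marginals such that
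$$
\mathbb E_{t_I\sim\mu_I}\,\mathrm{opt}\big((z_{i,t_i})_{i\in I}\big)\ \ge\ \frac1d\sum_{i\in I}\mathrm{opt}(R_i)-\gamma-\eta .
$$

Define a *planted* pair $(i,t)$ as follows. Choose $I$ uniformly, draw $t_I\sim\mu_I$, and fill the other coordinates independently and uniformly. Then choose $i$ uniformly from $I$. The average loss of $h_t$ on the tuple indexed by $I$ is at least the optimum of that tuple. Hence
$$
\mathbb E_{\rm planted}\,f\ \ge\ \frac1M\sum_i\mathrm{opt}(R_i)-\gamma-\eta. \tag{3}
$$

In the planted experiment, $t_i$ is uniform given $(I,i)$. So $(i,t_i)$ is uniform, and given this pair, $I\setminus\{i\}$ is a uniform $(d-1)$-subset of the other rows. We can therefore apply Lemma 4.6 to the other $M-1$ coordinates. The planted and uniform laws of $(i,t)$ are at distance at most
$$
\sqrt{\frac{d(d-1)^2}{M-1}}\ \le\ \sqrt{\frac{d^3}{M}}.
$$
Comparing (2) with (3) and letting $\eta\to0$ proves the lemma. ∎

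Now fix an admissible $\mathcal D$ and $\eta>0$. We may assume $M\ge d^3$, since the bound is otherwise trivial. Lemma 4.5 gives a coupling $\pi$ of $d$ copies of $\mathcal D$ with
$$
\mathbb E_{R\sim\pi}\,\mathrm{opt}(R)\ge\mathrm{opt}(\mathcal D)-\gamma-\eta .
$$
Draw the rows $R_1,\dots,R_M$ independently from $\pi$. A uniform transversal of these rows has law $\mathcal D^M$. Taking expectations in Lemma 4.7 and letting $\eta\to0$, we obtain
$$
\mathrm{opt}_M(\mathcal D)\ \ge\ \mathrm{opt}(\mathcal D)-2\gamma-\sqrt{d^3/M}.
$$

For $M=\lceil d^3/\gamma^2\rceil$, the bias of $\mathrm{opt}(S)$ is at most $3\gamma$. By (1), it is within $\gamma$ of its mean with probability at least $3/4$. It is therefore a $4\gamma$-estimator. ∎

## 5 Testing versus Learning

For binary classes in the agnostic model, $\mathrm{col}(1/2)$ is at least the VC dimension, so testability implies learnability. A similar square-root lower bound holds for PAC verification [MS23]. This section shows that the implication fails once the labels are noiseless or the label set is large.

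We first return to monotone functions. Their VC dimension is the width of the poset.

**Corollary 5.1.** *Let $\mathcal H$ be the monotone Boolean functions on a countable poset, in the noiseless model. Let $w$ be the largest number of pairs $a_i<b_i$ with $a_i\not\le b_j$ for all $i\ne j$. If $w\ge1$ and $\epsilon\le1/2$, then*
$$
\sqrt{2w/3}\ \le\ m_{\rm test}(\epsilon)\ \le\ O\big(w\log(2w)/\epsilon\big).
$$

*Proof.* The lower bound follows from the example in Section 2 and Theorem 3.1.

For the upper bound, apply Lemma 3.3 with $k=2$ and $d=w+1$. A set with no violated pair is fit by the indicator of the upward closure of its positive points, which gives (a). Any $w+1$ violated pairs have $a_i\le b_j$ for some $i\ne j$, which gives (b). ∎

For example, order the closed intervals with rational endpoints by declaring $a<b$ when $a$ lies entirely to the left of $b$. The width is infinite, so monotone functions are not learnable. Given two pairs $a_1<b_1$ and $a_2<b_2$, the $a_i$ that ends first lies below both $b_1$ and $b_2$. Thus $w=1$, and $O(1/\epsilon)$ samples suffice for testing.

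With many labels, a separation holds without any restriction on the distribution. We build on the complexes that Brukhim et al. [BCD+22] used to separate the Natarajan dimension from learnability. The hardness of learning follows their work and [DS14]. The testing and estimation guarantees are the new part.

**Theorem 5.2.** *There is a multiclass class with countable domain and label set that has the following properties in the agnostic model.*

1. *The consistency tester is an $\epsilon$-tester with $O(1/\epsilon)$ samples.*
2. *The minimum training error is an $\epsilon$-estimator with $O(1/\epsilon^4)$ samples.*
3. *For every sample size, every learner has expected error at least $1/4$ on some realizable distribution. This includes randomized and improper learners.*

*Proof.* Take the colored graphs $G_n$ and clique families $\mathcal K_n$ of Fact A.3, and let $G$ be the disjoint union of the $G_n$. The domain is $\mathcal X=\{(n,i):n\ge2,\ i\in[n]\}$. For a vertex $v$ of color $i$ in $G_n$, write $x(v)=(n,i)$.

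The labels are the vertices of $G$, together with a private label $\bot_K$ for each nonempty clique $K$. For each such clique, define a hypothesis $h_K$ by setting $h_K(x(v))=v$ for $v\in K$, and $h_K(x)=\bot_K$ elsewhere. This is well defined because the colorings are proper.

We check the conditions of Lemma 3.3 with $k=d=2$.

For (a), let $U$ be a nonempty set in which every pair, including a repeated example, is realizable. If some example in $U$ has label $\bot_K$, then only $h_K$ fits that example, so $h_K$ fits all of $U$. Otherwise the labels in $U$ form a clique $K$, and again $h_K$ fits $U$. In both cases $U$ is not far.

For (b), suppose that $(a,a')$ and $(b,b')$ are unrealizable while all four transversals are realizable. If $a$ had label $\bot_K$, then $h_K$ would fit both $b$ and $b'$, which is impossible. By symmetry, all four examples have the form $(x(v),v)$.

These examples are distinct. Indeed, $a\ne a'$ because $a$ alone is realizable, and $a\ne b$ because $(a',b)$ is realizable while $(a',a)$ is not. The other cases are symmetric. The labels of $a,b,a',b'$ thus form an induced four-cycle, contradicting Fact A.3.

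Lemma 3.3 now gives the first claim, and Theorem 3.2 gives the second.

For the third claim, fix a sample size $m$ and take $n\ge\max\{2,2m\}$. Let the marginal be uniform on $\{n\}\times[n]$, and let the target be $h_K$ for a uniform $K\in\mathcal K_n$. With probability at least $1/2$, the test point $(n,i)$ does not occur in the training set. Condition on such training and test points, and on the vertices of $K$ whose color is not $i$. The training labels are now fixed, while the test label is uniform over at least two values. The learner errs with conditional probability at least $1/2$, so some $K$ gives expected error at least $1/4$. ∎

Improper learnability does not imply testability either, as a class from [DS14] shows.

**Corollary 5.3.** *In multiclass classification, neither of testability and PAC learnability implies the other.*

*Proof.* One direction is Theorem 5.2. For the other, let $\mathcal X$ be a disjoint union of sets $\mathcal X_n$ of size $2n$. For each $A\subset\mathcal X_n$ of size $n$, let $h_A$ output $*$ on $A$ and the label $A$ elsewhere.

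Consider the learner that outputs $h_A$ if it sees the label $A$, and otherwise predicts $*$ everywhere. If the label $A$ has probability $p$, its expected error on $m$ samples is $p(1-p)^m\le1/m$. The class is therefore learnable.

On the other hand, $n$ copies of $\mathcal X_n\times\{*\}$ are $1/2$-shattered for every $n$. Hence $\mathrm{col}(1/2)=\infty$, and Theorem 3.1 rules out a tester. ∎

## Appendix A. Duality and Combinatorial Preliminaries

The first fact reduces to linear programming duality when $\mathcal Z$ is finite.

**Fact A.1 ([Kel84]).** *Let $P_1,\dots,P_d$ be Borel distributions on a Polish space $\mathcal Z$, and let $c:\mathcal Z^d\to[0,1]$ be Borel. Then*
$$
\sup_\pi\ \mathbb E_\pi\,c\ =\ \inf\ \sum_i\mathbb E_{P_i}\,r_i .
$$
*The supremum is over couplings of $P_1,\dots,P_d$. The infimum is over bounded Borel functions with $c(z_1,\dots,z_d)\le\sum_i r_i(z_i)$ everywhere.*

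The second fact is the spread lemma of [ALWZ21, FKNP21]. See [MNSZ22] for this formulation.

**Fact A.2.** *There is a universal constant $C$ with the following property. Let $A$ be a random subset of a finite set $X$, with $|A|\le d$, such that $\Pr[B\subseteq A]\le\kappa^{-|B|}$ for every $B\subseteq X$. Select each element of $X$ independently with probability $p$, where $C\log(2d)/\kappa\le p\le1$. With probability at least $9/10$, the selection contains a set in the support of $A$.*

The third fact describes the graphs of the finite complexes without empty squares constructed in [JŚ03]. Their colorings and replacement property are presented in [BCD+22].

**Fact A.3.** *For every $n\ge2$, there is a finite graph $G_n$ with no induced four-cycle, a proper coloring of $G_n$ by $[n]$, and a nonempty family $\mathcal K_n$ of $n$-cliques with the following property. For every $K\in\mathcal K_n$ and $i\in[n]$, some $K'\in\mathcal K_n$ differs from $K$ exactly in its vertex of color $i$.*

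## Appendix B. Missing Proofs from Section 3

### B.1 Proof of Lemma 3.6

Let $\lambda$ be the product of $\mathcal D$ and the uniform distribution on $\{0,1\}$. For $0\le n<M$, let $P_n$ be the conditional law of $Y_{n+1}$ given $Y_{\le n}$, and put $a_n=\mathbb E\,\mathrm{KL}(P_n\|\lambda)$.

The law of $(Y_1,\dots,Y_M)$ has density at most $2^M$ with respect to $\lambda^M$. The chain rule therefore gives $\sum_n a_n\le M\log2\le M$. By exchangeability, $P_n=\mathbb E[P_{n+1}\mid Y_{\le n}]$, so convexity of relative entropy shows that $a_n$ is nondecreasing. Hence $0\le a_n\le2$ for all $n\le M/2$.

Divide the range from $500m^2$ to $1000m^2$ into $500m$ intervals of length $m$. Since $1000m^2\le M/2$, the left endpoint $j$ of one of these intervals satisfies
$$
a_{j+m}-a_j\le\frac1{250m}.
$$
Fix this $j$, so that $P=P_j$. Note that $j/M\le\epsilon^2/1000$. We bound the failure probability of each property.

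*Property (i).* Let $R$ be the conditional law of $(Y_{j+1},\dots,Y_{j+m})$. All its marginals equal $P$, so
$$
\mathrm{KL}(R\|P^m)=\mathrm{KL}(R\|\lambda^m)-m\,\mathrm{KL}(P\|\lambda).
$$
By the chain rule,
$$
\mathbb E\,\mathrm{KL}(R\|P^m)=\sum_{s=0}^{m-1}(a_{j+s}-a_j)\le\frac1{250}.
$$
Markov's inequality bounds this divergence by $1/50$, except with probability at most $1/5$. Pinsker's inequality then gives (i).

*Property (ii).* Let $P^z$ be the $z$-marginal of $P$. Then $\mathbb E\,\mathrm{KL}(P^z\|\mathcal D)$ is the mutual information $I(z_{j+1};Y_{\le j})$. Exchangeability and the independence of the $z_i$ give
$$
(M-j)\,I(z_{j+1};Y_{\le j})\ \le\ I(z_{>j};Y_{\le j})\ =\ I(z_{>j};b_{\le j}\mid z_{\le j})\ \le\ j\log2 .
$$
The expected divergence is thus at most $2j/M\le\epsilon^2/500$. The divergence is at most $\epsilon^2/100$, except with probability at most $1/5$. Pinsker's inequality then gives (ii).

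*Property (iii).* By exchangeability, $\beta$ is the conditional expectation of $\frac1{M-j}\sum_{i>j}b_i$. This average differs from $\mathrm{opt}(S)$ by at most $j/M$. Using (1),
$$
\mathbb E\,|\beta-\mathrm{opt}_M(\mathcal D)|\ \le\ \frac jM+\frac1{2\sqrt M}\ \le\ \frac{\epsilon}{500}.
$$
So (iii) fails with probability at most $1/50$.

*Property (iv).* Let $E$ be the event $b_1=\dots=b_j=1$. There are $j+1$ equally likely patterns of $b_1,\dots,b_{j+1}$ with exactly one zero. Therefore
$$
\mathbb E\big[(1-\beta)\mathbb 1_E\big]=\Pr[E\text{ and }b_{j+1}=0]\le\frac1{j+1}\le\frac{\epsilon}{500}.
$$
By Markov's inequality, (iv) fails with probability at most $1/500$.

The four failure probabilities sum to less than one. ∎

## Appendix C. Missing Proofs from Section 4

### C.1 Proof of Lemma 4.6

Given $J$ and $t_J=a$, the density of the word with respect to the uniform distribution is $u\mapsto k^s\,\mathbb 1[u_J=a]$. The inner product of two such densities, for sets $J$ and $J'$, is either $0$ or $k^{|J\cap J'|}$.

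Let $g$ be the density of $t$, and let $J'$ be an independent copy of $J$. Then
$$
\mathbb E_{\rm unif}\,g^2\ \le\ \mathbb E\,k^{|J\cap J'|}
=\mathbb E_J\sum_{B\subseteq J}(k-1)^{|B|}\Pr[B\subseteq J']
\ \le\ \left(1+\frac{(k-1)s}{n}\right)^{s}\ \le\ e^{ks^2/n}.
$$
Put $x=ks^2/n\le1$. By Cauchy–Schwarz, the total variation distance is at most
$$
\tfrac12\sqrt{e^x-1}\ \le\ \tfrac12\sqrt{2x}\ \le\ \sqrt x. \qquad ∎
$$
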